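\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bA}{\mathbb A}
\newcommand{\F}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\fm}{\mathfrak m}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The optimal almost sure Lyapunov exponent of a weakly perturbed\\ stochastic heat equation with dynamical boundary control}
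\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the heat equation on an interval of length one, with reaction $au$ and multiplicative space-time white noise $\sigma u\dot W$, controlled through dynamical boundary conditions at both ends. Controls are adapted, with no constraint on their size or moments. As $\sigma\to0$, the smallest almost sure upper Lyapunov exponent attainable from a nonzero state is
\[
a-(1+o(1))\Big(\frac{4\pi\log(1/\sigma)}{\pi-2\log2}\Big)^2,
\]
and no control does better on an event of positive probability. For bounded, Lipschitz, $C^1$ coefficients with an equilibrium at which the linearized noise is weak, the same law separates almost sure global stabilizability from the almost sure impossibility of converging to the equilibrium.

\smallskip
\noindent\emph{Keywords}: stochastic heat equation, dynamical boundary conditions, Lyapunov exponent, almost sure stabilization. \emph{MSC}: 60H15, 93E15, 93E20.
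\end{abstract}

\section{Setting of the problem}

We consider a conducting rod whose end points carry a mass. The interior is perturbed by a white noise whose intensity vanishes at equilibrium. A controller, who knows the past but not the future, acts on the two masses. For the linear equation without noise, any exponential rate of decay can be imposed. We ask how fast a single trajectory can be sent to equilibrium when the noise is present.

The model is that of Bonaccorsi, Confortola and Mastrogiacomo \cite{BCM}, who construct optimal feedbacks on a finite horizon. Infinite horizon problems are usually posed in mean square. Barbu, Lefter and Tessitore \cite{BLT} obtain stabilizability when the uncontrolled region is thin, and Hu and Tang \cite{HT} solve the Riccati equation with white noise assuming stabilizability. An obstruction in mean square would not answer our question, because second moments may be carried by rare paths.

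Let $I=(-\frac12,\frac12)$ and $v_\pm(t)=u(t,\pm\frac12)$. The system is
\begin{equation}\label{sys}
\begin{cases}
\partial_tu=\partial_x^2u+f(u)+g(u)\dot W(t,x),& x\in I,\\
\partial_tv_\pm=-b_\pm v_\pm\mp\partial_xu(t,\pm\tfrac12)+z_\pm(t)+h_\pm\dot V_\pm(t),\\
u(0)=u_0\in C(\bar I).
\end{cases}
\end{equation}
Here $b_\pm>0$, $h_\pm\in\R$, $\dot W$ is a space-time white noise, and $V_\pm$ are Brownian motions, independent of each other and of $W$. The stochastic basis is arbitrary and satisfies the usual conditions. A control is \emph{admissible} if it is a predictable $\R^2$-valued process with a.s.\ locally square integrable paths. Unlike \cite{BCM}, we do not bound its values.

On $\cX=L^2(I)\times\R^2$ the linear part of \eqref{sys} is the self-adjoint operator $\bA$, with compact resolvent, associated with the Dirichlet form $\int_I|u'|^2+\sum_\pm b_\pm u(\pm\frac12)^2$; see \cite[Section 2]{BCM}. We identify a continuous function with the element of $\cX$ that includes its boundary values. Let $\cV\simeq H^1(I)$ be the form domain, $P:\R^2\to\cX$ the inclusion, and $\delta_x\in\cV'$ the evaluation at $x\in\bar I$. The semigroup contracts the supremum norm $|\cdot|_\infty$. Agmon's inequality, analyticity and $|\delta_x-\delta_y|_{\cV'}^2\le C|x-y|$ give
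\begin{equation}\label{ker}
|e^{t\bA}\delta_x|_\cX\le Ct^{-1/4},\qquad
\int_0^\infty|e^{(t+\tau)\bA}\delta_x-e^{t\bA}\delta_y|_\cX^2\dd t\le C(\tau^{1/2}+|x-y|).
\end{equation}
For Lipschitz $f,g$, Picard iteration, Kolmogorov's criterion and localization then yield a unique mild solution, continuous on $[0,\infty)\times\bar I$, as in \cite[Chapter 3]{Wa}. We put
\[
\chi=\limsup_{t\to\infty}\frac1t\log|u(t)|_\infty,\qquad
c_*=\frac{\pi-2\log2}{4\pi}\approx0.1397,\qquad
\Lambda(\sigma)=\Big(\frac{\log(1/\sigma)}{c_*}\Big)^2 .
\]

\begin{theorem}\label{th:lin}
For every $\varepsilon\in(0,1)$ there is $\sigma_\varepsilon>0$, depending only on $\varepsilon$, with the following property. Let $f(u)=au$ and $g(u)=\sigma u$, with $a\in\R$ and $0<\sigma<\sigma_\varepsilon$, and let $u_0\ne0$.
\begin{itemize}
\item[(i)] For every admissible control, $\chi\ge a-(1+\varepsilon)\Lambda(\sigma)$ almost surely.
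\item[(ii)] For some admissible control, $\chi\le a-(1-\varepsilon)\Lambda(\sigma)$ almost surely.
\end{itemize}
\end{theorem}

Since the lower bound is pathwise, it can be localized near an equilibrium. It therefore applies to bounded nonlinearities of the kind considered in \cite{BCM}.

\begin{assumption}\label{hp}
The functions $f,g\in C^1(\R)$ are bounded and Lipschitz, and $f(0)=g(0)=0$. We write $a=f'(0)$ and $\sigma=|g'(0)|$.
\end{assumption}

\begin{theorem}\label{th:nl}
Let Assumption \ref{hp} hold with $0<\sigma<\sigma_\varepsilon$, and let $u_0\neq0$.
\begin{itemize}
\item[(i)] For every admissible control, $\chi\ge a-(1+\varepsilon)\Lambda(\sigma)$ a.s.\ on the event $\{|u(t)|_\infty\to0\}$. In particular, this event has probability zero if $a>(1+\varepsilon)\Lambda(\sigma)$.
\item[(ii)] If $a<(1-\varepsilon)\Lambda(\sigma)$, some admissible control gives $\chi\le a-(1-\varepsilon)\Lambda(\sigma)<0$ almost surely.
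\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Let $f,g$ be linear or satisfy Assumption \ref{hp}, with $g'(0)\ne0$ of any size, and let $u_0\ne0$. Then $\PP(u(t)\equiv0\text{ for some }t)=0$ for every admissible control.
\end{corollary}

The main work is in the statements (i). A rapidly decaying trajectory forces many martingales to end very close to zero. This alone is no contradiction: the controller influences their volatility through the amplitude of $u$, and a martingale with controlled volatility can be stopped at zero (compare \cite{GPZ}). We show that heat conduction prevents this. Near a maximum of a suitably weighted amplitude, a mean value inequality keeps the noise active for many relaxation times. No boundary condition is used in this argument. The constant $c_*$ comes from a Markov chain built from harmonic measure, whose invariant law is the Cauchy distribution.

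The closest earlier work concerns null controllability by one interior control with finite expected energy. It holds for spatially constant noise coefficients \cite{Lu} and, on the torus, for classes of analytic ones \cite{LW,HP}. Huang and Liu \cite{HL} recently found a smooth coefficient and an initial state for which every such control misses zero with positive probability. For white noise, our results give failure with probability one from every nonzero state, and determine the optimal rate when the noise is weak.

Thresholds caused by multiplicative noise go back to \cite{AKG}; see \cite{DPRZ} for a scalar problem treated beyond second moments. The fragility of particular boundary feedbacks is studied in \cite{GH,KK}. We borrow the use of Poisson integrals from \cite{FL}, the description of a controller by its impulse responses from \cite{YJB}, exponential quadratic functionals from \cite{Ja}, and sliding parabolas from elliptic theory \cite{CC}.

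\section{Properties of the weights}

Write $s=\kappa+i\eta$ and $\beta=\sqrt{1+\kappa^2}$, and let
\[
\cH=\{|\eta|<\beta\}=\{\Re s^2>-1\}.
\]
Let $\cG$ be the set of even convex functions $G$ on $\R$ such that $G-|\cdot|$ is bounded. For $G\in\cG$, the Poisson integral in the half-plane $\Re p>-1$, with $p=s^2$, defines a harmonic function $H_G$ on $\cH$. It is continuous up to the boundary, where it equals $G(\kappa)$. Its restriction to $\R$ is
\begin{equation}\label{T}
\cT G(\kappa)=\int_\R G\big(\Re\sqrt{-1+i\beta^2r}\,\big)\,\fm(\mathrm dr),\qquad \fm(\mathrm dr)=\frac{\mathrm dr}{\pi(1+r^2)} .
\end{equation}

\begin{lemma}\label{le:refl}
If $G\in\cG$, then $H_G-|\kappa|$ is bounded, $\cT G\in\cG$, and
$G(\kappa)\le H_G(\kappa+i\eta)\le\cT G(\kappa)$ on $\cH$.
\end{lemma}

\begin{proof}
We have $|\Re s|=\frac1\pi\int_0^\infty\log|1+s^2/t^2|\dd t$. It follows that
\begin{equation}\label{H0}
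H_{|\cdot|}(s)=|\kappa|+\frac1\pi\int_0^1\log\Big|\frac{s^2+2-t^2}{s^2+t^2}\Big|\dd t .
\end{equation}
Indeed, the right side is harmonic in $p=s^2$ and grows like $|p|^{1/2}$, and the integral is bounded, continuous and zero on the boundary. Hence $H_G-|\kappa|$ is bounded for every $G\in\cG$. The function $U=H_G-G(\kappa)$ is bounded, superharmonic and zero on $\partial\cH$, so $U\ge0$.

Fix $\eta_0>0$. The reflection $s^*=\bar s+i\eta_0$ maps $\cH\cap\{\eta>\eta_0/2\}$ into $\cH$ and preserves $\kappa$. On that set $H_G(s^*)-H_G(s)=U(s^*)-U(s)$ is bounded and harmonic, with nonnegative boundary values. It is therefore nonnegative. At $s=\kappa+i\eta_0$ this gives $H_G(\kappa+i\eta_0)\le H_G(\kappa)$. Since $H_G$ is even in $\eta$, we also get $\partial_\kappa^2H_G=-\partial_\eta^2H_G\ge0$ on $\R$.
\end{proof}

Put $G_n=\cT^n|\cdot|\in\cG$ and $D_n=G_{n+1}-G_n\ge0$.

\begin{lemma}\label{le:const}
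Each $D_n$ is nonincreasing in $|\kappa|$, and $D_n(\kappa)\to2c_*$ for every $\kappa$.
\end{lemma}

\begin{proof}
By \eqref{H0}, $D_0$ is bounded and nonincreasing in $|\kappa|$. Formula \eqref{T} preserves these properties, and $D_n=\cT^nD_0$.

Regard $\cT$ as the Markov kernel that takes $\kappa$ to $\kappa'$, where $\tau=2\kappa'\beta'$ is a Cauchy variable of scale $1+\kappa^2$ and $\beta'=\sqrt{1+\kappa'^2}$. Note that $\sqrt{1-i\tau}=\beta'-i\kappa'$. If $\kappa$ has law $\fm$, the density of $\tau$ is
\[
\frac1{\pi^2}\int_\R\frac{\mathrm d\kappa}{(1+\kappa^2)^2+\tau^2}
=\frac1{\pi\tau}\Im\frac1{\sqrt{1-i\tau}}=\frac1{2\pi\beta'(1+2\kappa'^2)} .
\]
Since $\mathrm d\tau/\mathrm d\kappa'=2(1+2\kappa'^2)/\beta'$, the law of $\kappa'$ is again $\fm$.

Doob's theorem \cite{KS} states that a chain with mutually equivalent transition probabilities and an invariant probability converges to it in total variation from every point. So $D_n(\kappa)\to\int D_0\dd\fm$. From $\int\log(\kappa^2+t^2)\,\fm(\mathrm d\kappa)=2\log(1+t)$ for $t\ge0$, we get
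\[
\int D_0\dd\fm=\frac2\pi\int_0^1\log\frac{1+\sqrt{2-t^2}}{1+t}\dd t .
\]
Integration by parts and the substitution $t=\sqrt2\sin\alpha$ give
\[
\int_0^1\log(1+\sqrt{2-t^2})\dd t=\log2+\int_0^{\pi/4}\Big(\frac1{1+\sqrt2\cos\alpha}+1-\sqrt2\cos\alpha\Big)\dd\alpha=\tfrac32\log2+\tfrac\pi4-1 .
\]
As $\int_0^1\log(1+t)\dd t=2\log2-1$, the limit is $\frac12-\frac{\log2}\pi=2c_*$.
\end{proof}

From now on $0<\varepsilon<c_*/4$. Until the end of Section \ref{sec:abs}, positive constants $c,C$ depend only on $\varepsilon$.

\begin{lemma}\label{le:q}
There are $\theta\in(0,1)$ and an even holomorphic function $q$ on $\cH$, real on $\R$, such that $q'$ maps $\R$ onto $I$, $q'$ is bounded on $\{|\eta|\le\theta\beta\}$, and
\begin{gather}
q''(\kappa)\ge c\beta^{-3/2},\qquad |q^{(j)}(s')|\le C\beta^{1/2-j}\quad(j=2,3,\ |s'-\kappa|\le\beta/2),\label{q1}\\
q(\kappa)-\Re q(\kappa+i\eta)\ge c\eta^2\beta^{-3/2}\quad(|\eta|<\beta),\label{q2}\\
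q(\kappa)-\Re q(\kappa\pm i\theta\beta)\ge c_*-\varepsilon+c\beta^{1/2}.\label{q3}
\end{gather}
\end{lemma}

\begin{proof}
Let $q_n$ be holomorphic, real on $\R$, with $\Re q_n=H_{G_n}$. The disc of centre $\kappa$ and radius $\beta/\sqrt2$ lies in $\cH$, and $\Re q_n-|\Re s|$ is bounded. Interior estimates show that $q_n'(\pm\infty)=\pm1$, that $q_n$ satisfies the upper bounds in \eqref{q1}, and that $q_n'$ is bounded on $\{|\eta|\le\theta\beta\}$ for each $\theta<1$.

Define $k$ by $k''(s)=(s^2+2)^{-3/4}$ and $k(0)=k'(0)=0$. On $\cH$ we have $\max(1,|s|^2)\le|s^2+2|\le3\beta^2$ and $|\arg k''|\le3\pi/8$. Thus $k'$ is bounded, $k$ satisfies the upper bounds in \eqref{q1}, and $\Re k''\ge c\beta^{-3/2}$. Set
\[
q=A(q_n+\delta k),\qquad A=\tfrac12(1+\delta k'(+\infty))^{-1},
\]
with $\delta>0$ so small that $2Ac_*>c_*-\varepsilon/2$. Lemma \ref{le:refl} and Taylor's formula for $k$ give the lower bounds in \eqref{q1} and \eqref{q2}, with $c$ independent of $n$.

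For $\theta\ge\frac12$ the left side of \eqref{q3} is therefore at least $c\beta^{1/2}$. It exceeds $c_*$ for $|\kappa|\ge R$, with $R$ independent of $n$ and $\theta$. By Lemma \ref{le:const}, choose $n$ with $AD_n>c_*-\varepsilon/2$ on $[-R,R]$. By continuity up to $\partial\cH$, for $\theta$ near $1$ the left side of \eqref{q3} exceeds $c_*-\varepsilon/2$ everywhere. A convex combination of the two lower bounds proves \eqref{q3}.
\end{proof}

\section{The problem without boundary conditions}\label{sec:abs}

A \emph{local solution} is an adapted field $u$, continuous on $[0,\infty)\times\bar I$, together with predictable, pathwise locally bounded fields $\varphi,\gamma$, such that
\begin{equation}\label{weak}
\mathrm d\int_Iu\psi\dd x=\int_I\big(u\,(\partial_t+\partial_x^2)\psi+\varphi\psi\big)\dd x\dd t+\int_I\gamma\psi\,W(\mathrm dt,\mathrm dx)
\end{equation}
for all smooth deterministic $\psi(t,x)$ vanishing for $x$ near $\partial I$. We consider the condition
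\begin{equation}\label{sector}
|\varphi(t,x)|\le\sigma|u(t,x)|\le|\gamma(t,x)|\le4\sigma|u(t,x)|,\qquad x\in I .
\end{equation}

\begin{theorem}\label{th:abs}
There is $\nu_0(\varepsilon)$ with the following property. Let $\nu\ge\nu_0$ be an integer and $e^{-(c_*-2\varepsilon)\nu}\le\sigma\le1$. Every local solution satisfies $\chi\ge-\nu^2-4$ almost surely on the event that $u(0)\neq0$ and \eqref{sector} holds for all $t\ge0$.
\end{theorem}

We keep these hypotheses on $\nu$ and $\sigma$ throughout the section, and enlarge $\nu_0$ when needed. For $x\in I$ put
\[
\kappa(x)=(q')^{-1}(x),\qquad \Phi(x)=\nu\big(x\kappa(x)-q(\kappa(x))\big).
\]
Then $\Phi'=\nu\kappa$, $\Phi''\asymp\nu\beta^{3/2}$ and $\operatorname{dist}(x,\partial I)\asymp\beta^{-1/2}$. In particular $\Phi\to+\infty$ at $\partial I$.

\subsection{Two preliminary estimates}

\begin{lemma}\label{le:ball}
Let $t_1<\dots<t_{N+1}\le T$, and for $k\le N$ let $X_k$ be a continuous local martingale on $[t_k,T]$, with an arbitrary $\F_{t_k}$-measurable initial value. Suppose that $\mathrm d\langle X_k,X_l\rangle=\alpha_{kl}\dd t$ and that $\alpha(t)\le\bar\alpha(t)$ as matrices indexed by $\{k:t_k\le t\}$. Suppose also that $\bar\alpha$ is deterministic and $\delta^2+\int_{t_k}^T\bar\alpha_{kk}\dd t\le K\delta^2$ for all $k$, where $\delta>0$. Then
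\[
\PP\Big(\sum_kX_k(T)^2\le\delta^2,\ \ \sum_k\int_{t_k}^{t_{k+1}}\alpha_{kk}\dd t\ge R\delta^2\Big)\le\exp\Big(\frac12-\frac R{2K}\Big).
\]
\end{lemma}

\begin{proof}
At time $t$ use only the indices with $t_k\le t$. Put $\Sigma(t)=\delta^2\mathrm{Id}+\int_t^T\bar\alpha\dd r$ and
\[
Z(t)=\exp\Big(-\frac12X\cdot\Sigma^{-1}X+\frac12\int_{t_1}^t\operatorname{tr}(\Sigma^{-1}\alpha)\dd r\Big).
\]
Between the times $t_k$, It\^o's formula shows that $Z$ has drift $-\frac12Z\,\Sigma^{-1}X\cdot(\bar\alpha-\alpha)\Sigma^{-1}X\le0$. The identity $X\cdot\Sigma^{-1}X=\sup_\xi(2\xi\cdot X-\xi\cdot\Sigma\xi)$ shows that $Z$ does not increase when an index is added. Hence $\E Z(T)\le1$. The same identity, with $\xi$ restricted to the $k$-th axis, gives $\operatorname{tr}(\Sigma^{-1}\alpha)\ge\alpha_{kk}/\Sigma_{kk}\ge\alpha_{kk}/(K\delta^2)$. Now apply Markov's inequality.
\end{proof}

The martingales will come from approximate solutions of the backward heat equation. The exponent in (c) below is what makes the theorem sharp.

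\begin{lemma}\label{le:psi}
Let $\mu\ge\nu^2$ and $y\in I$. Put $\kappa_0=\kappa(y)$, $\beta_0=\sqrt{1+\kappa_0^2}$ and
\[
w=(\nu\beta_0^{3/2})^{-1/2},\qquad\omega=(\mu+\nu^2\kappa_0^2)^{1/2}.
\]
Then $[y-w,y+w]\subset I$, and $\Phi''\le Cw^{-2}$ on this interval. There is a real function $\Psi(r,x)$, $r\ge0$, whose time translates may be used in \eqref{weak}, such that $\tilde\Psi=e^{\Phi(x)-\mu r}\Psi$ satisfies
\begin{itemize}
\item[(a)] $\int_0^\infty\!\int_I(|\tilde\Psi|+\tilde\Psi^2)\le Cw\omega^{-2}$;
\item[(b)] $\tilde\Psi\ge c$ for $|x-y|\le w$ and $0\le r\le\omega^{-2}$;
\item[(c)] $\int_0^\infty\!\int_Ie^{\Phi-\mu r}|(\partial_r+\partial_x^2)\Psi|+\sup_{r\ge1/2}\int_I|\tilde\Psi|\le e^{-(c_*-2\varepsilon)\nu}\,w\omega^{-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(x)$, $\omega_x^2=\mu+\nu^2\kappa^2$ and $B=q(\kappa)-q(\kappa_0)-y(\kappa-\kappa_0)$. Call $x$ \emph{near} if $|\kappa-\kappa_0|\le\beta_0/2$, and \emph{far} otherwise. For near points, \eqref{q1} gives
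\[
\beta\asymp\beta_0,\qquad\omega_x\asymp\omega,\qquad|x-y|\asymp|\kappa-\kappa_0|\beta_0^{-3/2},\qquad\nu B\asymp(x-y)^2/w^2 .
\]
For large $\nu$ all points with $|x-y|\le w$ are near, which proves the first assertion. For far points, convexity gives $B\ge c|\kappa-\kappa_0|\beta_0^{-1/2}\ge c(\beta^{1/2}+\beta_0^{1/2})$. We also note that $\nu^2\beta_0^2\le\omega^2\le\mu\beta_0^2$.

Let $N=(\nu w)^{-1}$ and $s_\pm(x)=\kappa\pm i\theta\beta$. Define
\begin{gather*}
J(s,r,x)=\exp\Big(\nu(1-\varepsilon)q(s)+\nu\varepsilon\big(q(\kappa_0)+y(s-\kappa_0)\big)-\nu sx-\nu^2s^2r\Big),\\
\Psi(r,x)=\frac1{iN}\int_{s_-(x)}^{s_+(x)}J(s,r,x)\dd s .
\end{gather*}
On the vertical segment $s=\kappa+i\eta$ we have
\begin{equation}\label{J}
e^{\Phi-\mu r}J=\exp\Big(\nu(1-\varepsilon)\big(q(s)-q(\kappa)-i\eta x\big)-\varepsilon\nu B+i\varepsilon\nu\eta(y-x)-(\mu+\nu^2s^2)r\Big),
\end{equation}
and $\mu+\nu^2\Re s^2\ge(1-\theta^2)\omega_x^2$. So \eqref{q2} gives
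\begin{equation}\label{psiup}
|\tilde\Psi|\le C(\beta/\beta_0)^{3/4}\exp(-\varepsilon\nu B-c\,\omega_x^2r).
\end{equation}
Near points contribute $O(w\omega^{-2})$ to (a). Far points contribute $O(\mu^{-1}e^{-c\nu\sqrt{\beta_0}})$, which is smaller. Derivatives of order at most two bring in only powers of $\beta$. Hence $\Psi$ and these derivatives vanish at $\partial I$ faster than any power of the distance, locally uniformly in $r$. A cutoff argument then justifies the use of $\Psi$ in \eqref{weak}.

For (b), substitute $\eta=N\zeta$ and $x=y+w\xi$ in \eqref{J}. We have $\nu^2r\le\beta_0^{-2}$ and $N/\beta_0\le\nu^{-1/2}$. Taylor's formula and \eqref{q1}, with the Gaussian domination supplied by \eqref{q2}, give
\[
\tilde\Psi=e^{-\varepsilon\nu B-\omega_x^2r}\Big(\int_\R e^{-(1-\varepsilon)A\zeta^2/2-i\varepsilon\xi\zeta}\dd\zeta+o(1)\Big),\qquad A=\beta_0^{3/2}q''(\kappa)\asymp1 .
\]
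The error tends to zero as $\nu\to\infty$, uniformly in $\mu$, $y$, $|\xi|\le1$ and $r\le\omega^{-2}$. The prefactor and the Gaussian integral are bounded below by positive constants. This proves (b).

For (c), note that $J$ is holomorphic in $s$ and $(\partial_r+\partial_x^2)J=0$. Only endpoint terms remain:
\[
iN(\partial_r+\partial_x^2)\Psi=\sum_\pm\pm\big(s_\pm''J+2s_\pm'\partial_xJ+(s_\pm')^2\partial_sJ\big)\big|_{s=s_\pm}.
\]
Each is at most $C(\nu\beta)^C(1+r)|J|$. Apply \eqref{q3} and \eqref{J}, and use $\beta^{1/2}+B\ge c(\beta^{1/2}+\beta_0^{1/2})$ to absorb the powers of $\nu\beta$. This yields
\[
e^{\Phi-\mu r}|(\partial_r+\partial_x^2)\Psi|\le\exp\big(-(c_*-2\varepsilon)\nu-c\nu\sqrt{\beta_0}-c\mu r\big).
\]
For $r\ge\frac12$, \eqref{psiup} gives $|\tilde\Psi|\le\exp(-c\mu-c\nu\sqrt{\beta_0})$. Since $\mu\ge\nu^2$ and $\omega^2\le\mu\beta_0^2$, these bounds imply (c) for large $\nu$.
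\end{proof}

\subsection{Steep contacts are rare}

Let $\ell(t)=\log\max_{x\in I}e^{-\Phi(x)}|u(t,x)|$. This is a continuous function with values in $[-\infty,\infty)$.

\begin{definition}
A \emph{contact} is a pair $(t_*,\mu_*)$, with $\mu_*\ge\nu^2$, $t_*\ge\mu_*^{-1/2}$ and $\ell(t_*)>-\infty$, such that \eqref{sector} and
\[
\ell(t)\le\ell(t_*)-\mu_*(t-t_*)+1
\]
hold for $t_*-\mu_*^{-1/2}\le t\le t_*+1$.
\end{definition}

\begin{proposition}\label{pr:contact}
Let $i\ge0$, $\mu\ge\nu^2$ and $l$ be integers. Conditionally on $\F_{(i-1)_+}$, the probability that there is a contact with $\lfloor t_*\rfloor=i$, $\lfloor\mu_*\rfloor=\mu$ and $\lfloor\ell(t_*)\rfloor=l$ is at most $C_p\mu^{-p}$, for every $p\ge1$. The constant depends only on $p$ and $\varepsilon$.
\end{proposition}

\begin{proof}
\emph{Step 1: localization.} Let $x_*$ attain the maximum defining $\ell(t_*)$. In each set $\{y\in I:2^j\le\omega(y)<2^{j+1}\}$ choose a maximal $2^{-j-1}$-separated subset; it has $O(2^j)$ points. There are a chosen point $y$ and a time $\bar t\in\omega^{-2}\mathbb Z$, with $\omega=\omega(y)$, such that
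\[
|x_*-y|\le\omega^{-1},\qquad0\le t_*-\bar t<\omega^{-2}.
\]
For each $y$ there are $O(\omega^2)$ possible times, and $\omega\ge\sqrt\mu$. It is therefore enough to fix $(\bar t,y)$ and to bound the conditional probability of the corresponding event $\mathcal E$ by $C_p\omega^{-p}$ for every $p$.

Use the notation of Lemma \ref{le:psi} and put $n=\lfloor\omega w\rfloor$. From $\omega\ge\nu\beta_0$ we get $\omega^{1/4}\le n\le\omega$. Let
\[
Q=\{|t-\bar t|\le n\omega^{-2},\ |x-y|\le w\},\qquad
(\tilde u,\tilde\varphi,\tilde\gamma)=e^{\mu(t-\bar t)-\Phi(x)-l}(u,\varphi,\gamma).
\]
Since $n\omega^{-2}\le(\nu\mu)^{-1/2}$, on $\mathcal E$ the window $[\bar t-n\omega^{-2},\bar t+1]$ lies within that of the contact. We may thus assume that it starts no earlier than $(i-1)_+$, and all estimates below hold conditionally on $\F_{(i-1)_+}$.

On $\mathcal E$ we have $|\tilde u(t_*,x_*)|\ge1$, and $|\tilde u|\le e^4$ throughout the window. Put $\bar\gamma=\tilde\gamma\,1_{\{|\tilde\gamma|\le4e^4\sigma\}}$. By locality of stochastic integrals, we may replace $\tilde\gamma$ by $\bar\gamma$ on $\mathcal E$.

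\emph{Step 2: a mean value inequality.} We claim that on $\mathcal E$, outside an event of probability $C_p\omega^{-p}$,
\begin{equation}\label{mass}
\iint_Q\tilde u^2\dd t\dd x\ge c\,n^2\omega^{-3}.
\end{equation}
The factor $\varrho(x)=e^{\Phi(x)-\Phi(y)-\nu\kappa_0(x-y)}$ lies in $[1,C]$ on $Q$. Consider $U=\varrho\tilde u$ in the variables
\[
\tau=\omega^2(t-\bar t),\qquad\xi=\omega\big(x-y+2\nu\kappa_0(t-\bar t)\big).
\]
It satisfies $\omega^2LU=\varrho(\tilde\varphi+\tilde\gamma\dot W(t,x))$, where $L=\partial_\tau-\partial_\xi^2-1$. Let $\Gamma$ be the heat kernel, extended by zero to $\tau\le0$. A fundamental solution of $L$ is
\[
E_0(\tau,\xi)=e^\tau\Gamma(\tau,\xi)-\frac1{2\pi}\int_{-1}^1e^{i\eta\xi+(1-\eta^2)\tau}\dd\eta .
\]
For $\tau>0$ it equals $\frac1{2\pi}\int_{|\eta|>1}e^{i\eta\xi+(1-\eta^2)\tau}\dd\eta$. Use the first expression for $\tau\le1$ and the second for $\tau\ge1$. On the respective ranges, the amplitudes $\eta^je^{(1-\eta^2)\tau}$, $j\le2$, are uniformly bounded in supremum and variation and have $L^1$ norm $O((1+|\tau|)^{-1})$. Direct estimation and one integration by parts give
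\[
|E_0|+|\nabla E_0|\le C(|\tau|+|\xi|)^{-1}\qquad\text{for }|\tau|+|\xi|\ge2 .
\]
Multiply $E_0$ by a smooth cutoff at scale $n$, equal to one on $[-n/8,n/8]^2$ and supported in $[-n/4,n/4]^2$. The product $E$ satisfies $LE=\delta_0-K$, where
\[
|K|\le Cn^{-2},\quad\|E\|_{L^1}\le Cn,\quad\|E\|_{L^2}^2\le C\log n,\quad\|E(\cdot+d)-E\|_{L^2}^2\le C|d|^{1/2}\log n .
\]
The last bound uses the usual increment estimate for $\Gamma$ near the origin.

Testing \eqref{weak} with mollifications of $E$ gives $U=K*U+E*LU$. We use this identity on the rectangle $0\le\tau\le1$, $|\xi|\le3$, which contains the contact point. There the convolutions involve only points of $Q$. As $\mathrm d\tau\dd\xi=\omega^3\dd t\dd x$, the term containing $\tilde\varphi$ is at most $Cn\omega^{-2}$ on $\mathcal E$.

Although $E$ is not causal, it is deterministic, so the noise term is an It\^o integral. With $\bar\gamma$ in place of $\tilde\gamma$, its quadratic variation is at most $C\omega^{-1}\log n$, and that of an increment is at most $C|d|^{1/2}\omega^{-1}\log n$. By the Burkholder inequality and Kolmogorov's criterion it has a continuous version, whose supremum over the rectangle has $L^p$ norm at most $C_p(\omega^{-1}\log\omega)^{1/2}$. On $\mathcal E$ the identity then holds a.s.\ at all points of the rectangle.

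Since $p$ is arbitrary, outside an event of probability $C_p\omega^{-p}$ we have $|K*U|\ge\frac12$ at the contact point. The Cauchy--Schwarz inequality gives \eqref{mass}.

\emph{Step 3: the martingales.} Put $T=\bar t+1$, $t_k=\bar t+k\omega^{-2}$ and $\delta^2=\sigma^2w\omega^{-2}$. For $-n\le k<n$ and $t\ge t_k$, define
\[
X_k(t)=\int_I\tilde u(t_k,x)\tilde\Psi(0,x)\dd x+\int_{t_k}^t\!\int_I\tilde\Psi(r-t_k,x)\bar\gamma(r,x)\,W(\mathrm dr,\mathrm dx).
\]
Lemma \ref{le:ball} applies with $\bar\alpha_{kj}(t)=(4e^4\sigma)^2\int_I\tilde\Psi(t-t_k,x)\tilde\Psi(t-t_j,x)\dd x$. Its constant $K$ is bounded by Lemma \ref{le:psi}(a).

Test \eqref{weak} on $[t_k,T]$ with $e^{\mu(t_k-\bar t)-l}\Psi(t-t_k,x)$. On $\mathcal E$, parts (a) and (c) of Lemma \ref{le:psi} and the bound $\sigma\ge e^{-(c_*-2\varepsilon)\nu}$ give $|X_k(T)|\le C\sigma w\omega^{-2}$. Therefore
\[
\sum_kX_k(T)^2\le Cnw\omega^{-2}\delta^2\le\delta^2 .
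\]
On the other hand, part (b), \eqref{sector} and \eqref{mass} give
\[
\sum_k\int_{t_k}^{t_{k+1}}\alpha_{kk}\dd t\ge c\sigma^2\iint_Q\tilde u^2\ge cn\delta^2 .
\]
By Lemma \ref{le:ball}, these two inequalities hold together with probability at most $Ce^{-cn}\le C_p\omega^{-p}$.
\end{proof}

\subsection*{Proof of Theorem \ref{th:abs}}

We cannot sum Proposition \ref{pr:contact} over all levels $l$. We shall use only contacts whose level is nearly determined by the past. We may condition on $u(0)\ne0$.

Put $F(t)=\ell(t)+\nu^2t$. For integers $n\ge0$ let
\[
e_n=\max_{0\le t\le n}\big(F(t)-(n-t)^2\big),\qquad m_n=\min_{k\le n}e_k,\qquad\Delta_n=m_n-m_{n+1}.
\]
Let $\Xi_i$ be the supremum of $\mu_*^2$ over the contacts with $\lfloor t_*\rfloor=i$ and $|F(t_*)-m_{(i-1)_+}|\le4\mu_*^2$; put $\Xi_i=0$ if there are none. This variable is $\F_{i+2}$-measurable. Given $\F_{(i-1)_+}$ and $\lfloor\mu_*\rfloor=\mu$, at most $C\mu^2$ levels are possible. Proposition \ref{pr:contact} with $p=8$ gives
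\[
\E[\Xi_i^2\mid\F_{(i-1)_+}]\le C\sum_{\mu\ge\nu^2}\mu^{-2}\le C\nu^{-2}.
\]
The strong law for martingale differences, applied in each residue class modulo $3$, yields
\begin{equation}\label{lln}
\limsup_{N\to\infty}\frac1N\sum_{i\le N}\Xi_i\le\frac C\nu\le\frac15\qquad\text{a.s.}
\end{equation}

The rest is deterministic. Fix a path on which \eqref{sector} always holds. Let $t_n$ attain the maximum in $e_n$, and put $d_n=n-t_n$. Then
\[
F(t)\le F(t_n)-2d_n(t-t_n)+(t-t_n)^2\qquad\text{on }[0,n].
\]
Thus $(t_n,\nu^2+2d_n)$ is a contact if $d_n\ge1$ and $t_n\ge(\nu^2+2d_n)^{-1/2}$. The second condition fails for only finitely many $n$. Indeed, $F(t')$ is finite for some $t'>0$, so $t_n\ge t'/2$ for large $n$; and either $t_n\ge1$ or $d_n\ge n-1$.

Call $n$ \emph{active} if $\Delta_n>3$. In that case $m_{n+1}=e_{n+1}\ge F(t_n)-(d_n+1)^2=e_n-2d_n-1$. It follows that
\[
\Delta_n\le2d_n+1,\qquad d_n>1,\qquad m_n\le F(t_n)\le m_n+4d_n^2 .
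\]
Put $i(n)=(\lfloor t_n\rfloor-1)_+$, so that $n-i(n)\le3d_n$. Call an active $n$ \emph{regular} if $\Delta_k\le4d_n+1$ for $i(n)\le k<n$. For a regular $n$ we have $0\le m_{i(n)}-m_n\le15d_n^2$, and hence $|F(t_n)-m_{i(n)}|\le15d_n^2$. So, with finitely many exceptions, regular indices satisfy $4d_n^2\le\Xi_{\lfloor t_n\rfloor}$.

If $n$ is active but not regular, there is an active $k\in[n-3d_n,n)$ with $d_k>2d_n$. Iterating, we reach a regular index $n'\le n$ with $d_{n'}\ge d_n$ and $n-n'\le3d_{n'}$. In particular
\[
t_{n'}\le n\le t_{n'}+4d_{n'},\qquad\Delta_n\le3d_{n'}.
\]
For regular $n$ take $n'=n$. The finitely many exceptional $n'$ account for finitely many $n$. Assign every other active $n$ to $i=\lfloor t_{n'}\rfloor$. With $d=\sqrt{\Xi_i}/2$, at most $6d$ indices are assigned to $i$, and their $\Delta_n$ sum to at most $18d^2\le5\Xi_i$. Consequently
\[
m_0-m_N\le3N+5\sum_{i\le N}\Xi_i+O(1),
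\]
and \eqref{lln} gives $\liminf e_N/N\ge-4$.

A bound $F(t)\le C'-Kt$ with $K>4$ would imply $e_N\le C'+K^2/4-KN$, which is impossible. Hence $\limsup F(t)/t\ge-4$. Since $\Phi$ is bounded below, $\chi\ge-\nu^2-4$.\qed

\section{The stochastic control problem}

We return to \eqref{sys}. Choose $r_0>0$, with $r_0=\infty$ in the linear case, such that
\begin{equation}\label{r0}
|f'(r)-a|\le\sigma/2\le|g'(r)|\le2\sigma\qquad\text{for }|r|\le r_0 .
\end{equation}
The auxiliary parameter $\varepsilon$ is taken sufficiently small in terms of the one in Theorems \ref{th:lin} and \ref{th:nl}.

\subsection*{Proof of the lower bounds and of Corollary \ref{cor}}

For every admissible control, $e^{-at}u$ is a local solution with $\varphi=e^{-at}(f(u)-au)$ and $\gamma=e^{-at}g(u)$. It satisfies \eqref{sector}, with $\sigma/2$ in place of $\sigma$, whenever $|u(t)|_\infty\le r_0$. Theorem \ref{th:abs} with $\nu=\lceil\log(2/\sigma)/(c_*-2\varepsilon)\rceil$ proves Theorem \ref{th:lin}(i).

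Suppose that $|u(t)|_\infty\to0$. By continuity there is a rational $r$ such that $u(r)\ne0$ and $|u(t)|_\infty\le r_0$ for $t\ge r$. If $u$ is eventually zero, take $r$ just before $\sup\{t:u(t)\neq0\}$. Applying Theorem \ref{th:abs} from each rational time proves Theorem \ref{th:nl}(i).

For Corollary \ref{cor}, stop the local solution when it first vanishes identically, and set $\varphi=\gamma=0$ afterwards. If this happens, there is a rational $r$ as above. There is also a subinterval with rational ends, of length $L\le\min(1,\sigma^{-2})$, on which $u(r)$ is not identically zero. Parabolic rescaling of this interval to $I$ multiplies $\gamma$ by $\sqrt L$ and $\varphi$ by $L^2$. Theorem \ref{th:abs}, with $\nu$ large, excludes $\chi=-\infty$ for each of these countably many rescaled solutions.\qed

\subsection{Deterministic responses}

A \emph{trajectory from} $\xi\in\cV'$ is a pair $(w,\zeta)$ with
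\[
w(t)=e^{t\bA}\xi+\int_0^te^{(t-r)\bA}P\zeta(r)\dd r.
\]
We write $\|(w,\zeta)\|_\lambda^2=\int_0^\infty e^{2\lambda t}(|w|_\cX^2+|\zeta|^2)\dd t$.

\begin{lemma}\label{le:det}
(a) For every $\lambda\ge0$ there is a trajectory from $\xi$, linear in $\xi$, with $\|(w,\zeta)\|_\lambda\le C_\lambda|\xi|_{\cV'}$. For continuous $\xi$ it also satisfies $|w(t)|_\infty\le C_\lambda e^{-\lambda t}|\xi|_\infty$.

(b) For all $\tau,\delta>0$ and $\xi\in\cX$, some $\zeta\in L^2(0,\tau;\R^2)$ gives $|w(\tau)|_\infty<\delta$.
\end{lemma}

\begin{proof}
If an eigenfunction vanishes at an end point, the boundary equation makes its derivative vanish there too. So $P^*$ is injective on every eigenspace. By the Hautus criterion, the finitely many modes with eigenvalue at least $-\lambda-1$ can be steered to zero in time one, linearly in $\xi$. Take $\zeta=0$ afterwards. The spectral theorem and \eqref{ker} give (a).

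If $P^*e^{t\bA}\xi'=0$ on an interval, analyticity and uniqueness of Dirichlet series give $\xi'=0$. By duality the states reachable at time $\tau/2$ are dense in $\cX$. Free evolution on $[\tau/2,\tau]$ and \eqref{ker} give (b).
\end{proof}

\begin{proposition}\label{pr:K}
For $\nu\ge\nu_1(\varepsilon)$ there are $\Theta\in C(\bar I)$ and a Borel family of trajectories $(K_y,\zeta_y)$ from $\delta_y$, $y\in\bar I$, such that $\sup_y\|(K_y,\zeta_y)\|_{\nu^2-1}<\infty$ and
\begin{equation}\label{gain}
\Big(\int_0^\infty\!\!\int_Ie^{2(\nu^2-1)t-2\Theta(x)}K_y(t,x)^2\dd x\dd t\Big)^{1/2}<e^{(c_*+2\varepsilon)\nu-\Theta(y)} .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{le:const}, choose $L>\frac12$ and $n$ with $LD_n\le c_*+\varepsilon$ on $\R$. Put
\[
G(\kappa)=L\nu G_n(\kappa/\nu)\ge L|\kappa|,\qquad\Theta(x)=\max_\kappa\big(\kappa x-G(\kappa)\big).
\]
Let $S$ be holomorphic on $\Re p>-\nu^2$, positive on the real axis, with $\log|S(s^2)|=L\nu H_{G_n}(s/\nu)$. By Lemma \ref{le:refl},
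\begin{equation}\label{S}
G(\Re s)\le\log|S(s^2)|\le G(\Re s)+(c_*+\varepsilon)\nu .
\end{equation}

Fix $y\in I$ and $\kappa$ with $\Theta(y)=\kappa y-G(\kappa)$. Then $|\kappa|\le C\nu$, where $C$ depends only on $\varepsilon$. Let $\omega^2=\nu^2+\kappa^2$. For $s=\kappa+i\eta$ with $|\eta|<\omega$, set
\[
B_s(p,x)=\frac{S(s^2)}{S(p)}\Big(\cosh(x\sqrt p)+s\,\frac{\sinh(x\sqrt p)}{\sqrt p}\Big),\qquad
\hat w_s(p,x)=\frac{e^{sx}-B_s(p,x)}{p-s^2}.
\]
The numerator vanishes at $p=s^2$. By \eqref{S} it is bounded on the half-plane by $C\nu e^{G(\kappa)+(c_*+\varepsilon)\nu+\Theta(x)}$. By the Paley--Wiener theorem, $\hat w_s$ is the Laplace transform of a function $w_s$ with
\begin{equation}\label{ws}
\Big(\int_0^\infty e^{2\nu^2t}|w_s(t,x)|^2\dd t\Big)^{1/2}\le\frac{C\nu\,e^{G(\kappa)+(c_*+\varepsilon)\nu+\Theta(x)}}{\sqrt{\omega^2-\eta^2}} .
\end{equation}
Moreover $B_s$ and its $x$-derivatives decay faster than any power of $|p|$, because $L>\frac12$. Hence $w_s-e^{sx+s^2t}$ is a smooth solution of the heat equation on $[0,\infty)\times\bar I$ which vanishes at $t=0$. Its derivatives are locally bounded, uniformly in $\eta$. Define
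\[
K_y(t,x)=\frac1{2\pi}\int_{|\eta|<\omega}e^{-sy}w_s(t,x)\dd\eta+\frac1{2\pi}\int_{|\eta|>\omega}e^{s(x-y)+s^2t}\dd\eta .
\]
This real function is the heat kernel $\Gamma(t,x-y)$ plus a smooth solution vanishing at $t=0$. Testing with eigenfunctions shows that it is a trajectory from $\delta_y$, with the locally bounded control
\[
\zeta_{y,\pm}=(\partial_t+b_\pm\pm\partial_x)K_y(\cdot,\pm\tfrac12).
\]

The transforms of $\partial_xw_s$ and $\partial_tw_s$ are $(se^{sx}-\partial_xB_s)/(p-s^2)$ and $(s^2e^{sx}-pB_s)/(p-s^2)$. Their numerators are bounded uniformly in $\eta$ and $x$, so these derivatives obey \eqref{ws} with a different constant. The second integral in $K_y$ and its derivatives are $O(e^{-\nu^2t})$ for $t\ge1$. Thus $\|(K_y,\zeta_y)\|_{\nu^2-1}<\infty$.

By \eqref{ws} and Minkowski's inequality, the first integral in $K_y$ contributes at most $C\nu e^{(c_*+\varepsilon)\nu-\Theta(y)}$ to the left side of \eqref{gain}. For the second, use $e^{-\Theta(x)}\le e^{-\Theta(y)-\kappa(x-y)}$, Plancherel's theorem in $x$, and
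\[
\frac1{2\pi}\int_{|\eta|>\omega}e^{2(\kappa^2-\eta^2)t}\dd\eta\le t^{-1/2}e^{-2\nu^2t}.
\]
It contributes at most $Ce^{-\Theta(y)}$. This proves \eqref{gain} for each $y\in I$ and large $\nu$.

If $y=\pm\frac12$, then $\delta_y=Pe$ for a coordinate vector $e$. Use the control $-e/\tau$ on $[0,\tau]$. The state stays bounded in $\cX$, and its value at time $\tau$ tends to zero with $\tau$. Continuing with Lemma \ref{le:det}(a), we can make the left side of \eqref{gain} arbitrarily small.

Finally we make the family Borel and bounded. For $y'$ near $y$, add to $(K_y,\zeta_y)$ the trajectory from $\delta_{y'}-\delta_y$ given by Lemma \ref{le:det}(a). Since $y\mapsto\delta_y\in\cV'$ is continuous, the strict inequality \eqref{gain} persists. Finitely many such neighbourhoods cover $\bar I$.
\end{proof}

\subsection{The closed loop}

Fix $\nu=\log(1/\sigma)/(c_*+3\varepsilon)$ and $\rho=\nu^2-2-a$. Write $\|\cdot\|$ for the $L^8(\PP)$ norm of a scalar or Hilbert space valued variable.

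\begin{proposition}\label{pr:loop}
Suppose that $\varphi(r)=f(r)-ar$ and $g$ vanish at zero and are $2\sigma$-Lipschitz on $\R$, with $\sigma$ small in terms of $\varepsilon$. For every $\delta>0$ and $u_0\in C(\bar I)$ there is an admissible control such that
\[
\big\|\sup_{t\ge0}e^{\rho t}|u(t)|_\infty\big\|\le C(|u_0|_\infty+\delta),
\]
where $C$ does not depend on $u_0$ or $\delta$.
\end{proposition}

\begin{proof}
We first neutralize the boundary noise. Let $M_n$ be the martingale with components $\int_0^t1_{[n,n+1]}h_\pm\dd V_\pm$, and let $Z_n(t)=\int_0^te^{(t-r)\bA}P\dd M_n(r)$. Both are extended by zero to negative times. For $\tau<1$, the control $-\tau^{-1}(M_n(t)-M_n(t-\tau))$ changes the response $Z_n$ into
\[
Z_n(t)-\frac1\tau\int_0^\tau Z_n(t-r)\dd r.
\]
By \eqref{ker}, $Z_n$ is continuous and its supremum on $[n,n+2]\times\bar I$ is in $L^8$. So the supremum of the new response on this set tends to zero in $L^8$ as $\tau\to0$. From time $n+2$ use Lemma \ref{le:det}(a), with $\lambda=|\rho|+1$. Choose $\tau=\tau_n$ small enough and sum over $n$. We obtain an admissible control $z^0$ whose linear response $Y$, boundary noise included, satisfies $\|\sup_te^{(\rho+1)t}|Y(t)|_\infty\|\le\delta$.

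Let $(w,\zeta)$ be the trajectory from $u_0$ in Lemma \ref{le:det}(a), with $\lambda=\nu^2$. We look for $u=Y+U$, where
\begin{equation}\label{volterra}
\begin{gathered}
(U,z^1)(t)=e^{at}(w,\zeta)(t)+\int_0^t\!\!\int_Ie^{a(t-r)}(K_y,\zeta_y)(t-r)\,\mathcal M(\mathrm dr,\mathrm dy),\\
\mathcal M(\mathrm dr,\mathrm dy)=\big(aY+\varphi(Y+U)\big)\dd r\dd y+g(Y+U)\,W(\mathrm dr,\mathrm dy).
\end{gathered}
\end{equation}
Consider the interior component, in the space of predictable fields with norm
\[
\Big(\int_0^\infty\!\!\int_Ie^{2\rho t-2\Theta(x)}\|U(t,x)\|^2\dd x\dd t\Big)^{1/2}.
\]
The Burkholder and Minkowski inequalities and \eqref{gain} bound the Lipschitz constant of the stochastic term by $C_0\sigma e^{(c_*+2\varepsilon)\nu}$, with $C_0$ absolute. For the drift, apply Young's inequality in time for each $y$, and then Cauchy--Schwarz in $y$. The required $L^1$ bound in time follows from \eqref{gain}, because $\rho+a=\nu^2-2$. This gives a bound of the same form.

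Since $\sigma e^{(c_*+2\varepsilon)\nu}=e^{-\varepsilon\nu}$, the map is a contraction for small $\sigma$. The same estimates for the other components of \eqref{volterra} give
\begin{equation}\label{L2}
\int_0^\infty e^{2\rho t}\big(\|U(t)\|^2+\|z^1(t)\|^2\big)\dd t\le C(|u_0|_\infty+\delta)^2 .
\end{equation}
By the stochastic Fubini theorem, $U$ is the mild solution of
\[
\mathrm dU=(\bA U+R)\dd t+g(Y+U)\dd W,\qquad R=aU+Pz^1+\big(aY+\varphi(Y+U),0\big).
\]
Thus $u$ solves \eqref{sys} with the admissible control $z_\pm=z^0_\pm+z^1_\pm+aU(\cdot,\pm\frac12)$.

It remains to pass to the supremum norm. Let $m(t)=\sup_x\|U(t,x)\|^2$. For $r<t\le r+3$, \eqref{ker} gives
\[
m(t)\le\frac{C\|U(r)\|^2}{\sqrt{t-r}}+C\int_r^t\|R\|^2\dd\tau+C\delta^2e^{-2(\rho+1)r}+C\int_r^t\frac{m(\tau)}{\sqrt{t-\tau}}\dd\tau .
\]
Apply Gronwall's lemma, and then Kolmogorov's criterion to the stochastic convolution started at time $r+\frac12$. We find
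\[
\big\|\sup_{[r+1,r+3]}|U|_\infty\big\|^2\le C\Big(\|U(r)\|^2+\int_r^{r+3}\|R\|^2\dd\tau+\delta^2e^{-2(\rho+1)r}\Big).
\]
For $r=0$ the same bound holds on all of $[0,3]$, with $|u_0|_\infty$ in place of $\|U(0)\|$. Multiply by $e^{2\rho r}$, integrate over $r\ge0$ and use \eqref{L2}.
\end{proof}

\subsection*{Proof of the upper bounds}

In the linear case Proposition \ref{pr:loop} gives $\chi\le a-\nu^2+2$ almost surely. This proves Theorem \ref{th:lin}(ii).

Under the hypotheses of Theorem \ref{th:nl}(ii) we have $\rho>0$. Freeze $f(r)-ar$ and $g(r)$ at their end values outside $[-r_0,r_0]$. By \eqref{r0}, Proposition \ref{pr:loop} applies to the modified system. So there is $\delta>0$ such that, from any state with $|u_0|_\infty\le\delta$, some control keeps $e^{\rho t}|u(t)|_\infty<r_0$ for all $t$ with probability at least $\frac12$. Until this bound fails, the modified and original solutions agree. The fixed point \eqref{volterra} depends continuously on $u_0$, so this control can be started from a random state at a stopping time.

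Since $f$ and $g$ are bounded, \eqref{ker} and Kolmogorov's criterion give a time $\tau>0$, independent of the state and of the control, with the following property. With probability at least $\frac12$, the terms of the mild formula containing $f$, $g$ and $h$ have total supremum norm at most $\delta/2$ at time $\tau$. By Lemma \ref{le:det}(b), a control makes the remaining linear part smaller than $\delta/2$. We choose it measurably in the state, as the first suitable element of a countable dense subset of $L^2(0,\tau;\R^2)$.

An attempt consists of this approach step, followed, if the $\delta$-ball is reached, by the local control. We start a new attempt as soon as either step fails. Each attempt lasts at least $\tau$, so the resulting control is admissible. Conditionally on the past, each attempt continues forever with probability at least $\frac14$. Almost surely one of them does, and then $\chi\le-\rho=a-\nu^2+2$.\qed

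\end{document}
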